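\documentclass[11pt, final]{article}
\usepackage{a4}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Is}{\mathcal{I}}
\DeclareMathOperator\dom{dom}
\DeclareMathOperator\inte{int}
\DeclareMathOperator\dist{dist}
\DeclareMathOperator\lin{span}

\title{Which maximal monotone operators can replace the duality map in Rockafellar's surjectivity theorem?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract.} We characterize the maximal monotone operators $S$ on a reflexive Banach space for which $S+T$ is surjective for every maximal monotone $T$. They are the everywhere defined operators that are unbounded along each line through the origin, in the direction of that line, and whose Fitzpatrick function is finite and continuous at one point. It suffices to test the property on the normal cones of closed affine subspaces. The known sufficient condition, that the Fitzpatrick function be real-valued, is necessary exactly when the space is finite dimensional. The results rest on a dichotomy for the set of pairs $(p,p^*)$ for which $p^*\in S(p+x)+Tx$ is solvable: either it has interior points for every $T$, or it is meager for the normal cone of some closed subspace. We include applications to skew-adjoint perturbations and to fixed points of nonexpansive maps.

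\section{Introduction}

Let $X$ be a real reflexive Banach space. By a theorem of Rockafellar \cite{R}, adding the duality map $J$ to a maximal monotone operator on $X$ gives a surjective operator. Call a maximal monotone operator $S$ \textit{universal} if it shares this property of $J$, that is, if $S+T$ is surjective for every maximal monotone $T$. Mart\'\i nez-Legaz \cite{ML} proved that $S$ is universal when its Fitzpatrick function $\varphi_S$ is real-valued. This hypothesis says that $S$ is everywhere defined, surjective and $3^*$-monotone (cf. \cite[Lemma 2.2]{BWY}), and it underlies the general resolvents of \cite{BWY}. The theorem was refined and extended to operators of type (D) in \cite{RM}.

For a given pair $S$, $T$ much less is needed. Interiority conditions on the domains of representative functions of both operators are given in \cite{SS, SSDB, Z}. Bo\c t and Grad \cite{BG} weakened them to a closedness type condition $(RC)$ for the surjectivity of $S(p+\cdot)+T(\cdot)$. They observed that $(RC)$ holds automatically when one of the operators has a continuous representative function, and so recovered Rockafellar's theorem. We ask for which $S$ the condition $(RC)$ holds regardless of $T$ and $p$. This turns out to be the same as asking which operators are universal. As far as we know, no characterization in terms of $S$ alone has been given, and the necessity of the hypothesis of \cite{ML} has not been examined.

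We prove in Theorem 8 that $S$ is universal if and only if it is everywhere defined, $\varphi_S$ is finite and continuous at some point, and
\begin{equation}\label{line}
\sup\{\langle x^*,y\rangle : t\in\R,\ x^*\in S(ty)\}=+\infty\qquad \forall y\in X\setminus\{0\}.
\end{equation}
This is further equivalent to the surjectivity of $S+N_U$ for all closed affine subspaces $U$. The main work is to produce a point of continuity of $\varphi_S$ from solvability alone, which is done in Theorem 7. By Theorem 10, the converse of the theorem of Mart\'\i nez-Legaz is true in finite dimensions and false in every infinite dimensional reflexive space. In the last section we show that this converse does hold for odd operators and for subdifferentials, and we specialize the results to Hilbert spaces. There, for instance, a nonexpansive map whose composition with every affine isometry has a fixed point has the same property with respect to every nonexpansive map.

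\section{Preliminaries}

Throughout, $X\neq\{0\}$ is a real reflexive Banach space and $Z=X\times X^*$ carries the norm $\|(x,x^*)\|=(\|x\|^2+\|x^*\|^2)^{1/2}$, with closed unit ball $B$. For $z=(x,x^*)$ and $w=(y,y^*)$ put
$$c(z)=\langle x^*,x\rangle,\qquad z\cdot w=\langle x^*,y\rangle+\langle y^*,x\rangle,\qquad \hat z=(x,-x^*).$$
As in \cite{SSDB}, this symmetric pairing identifies $Z$ isometrically with its dual. One has
$$z\cdot z=2c(z),\quad c(z-w)=c(z)-z\cdot w+c(w),\quad |c(z)|\le\tfrac12\|z\|^2,\quad c(\hat z)=-c(z),\quad \hat w\cdot z=-w\cdot\hat z.$$
We write $\widehat M=\{\hat z:z\in M\}$ for $M\subseteq Z$, and we denote the set of nonzero \textit{isotropic} vectors by
$$\Is=\{w\in Z\setminus\{0\}: c(w)=0\}.$$
Weak convergence is denoted by $\rightharpoonup$, annihilators in $X^*$ or in $X$ by $\perp$, and $a_+=\max\{a,0\}$.

The graph, domain and range of $S:X\rightrightarrows X^*$ are $G(S)$, $D(S)$ and $R(S)$. Monotonicity of $S$ means that $c(s-s')\ge0$ for all $s,s'\in G(S)$. For maximal monotone $S$, the \textit{Fitzpatrick function} and the support function of the graph are
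$$\varphi_S(z)=\sup_{s\in G(S)}[z\cdot s-c(s)]=c(z)-\inf_{s\in G(S)}c(z-s),\qquad \sigma_S(w)=\sup_{s\in G(S)}w\cdot s .$$
Translating $G(S)$ translates $\dom\varphi_S$ by the same vector. We say that $\varphi_S$ \textit{has a point of continuity} if it is finite and continuous at some point. Since $\varphi_S$ is convex and lower semicontinuous, this is equivalent to $\inte\dom\varphi_S\neq\emptyset$. The duality map $J$ has the graph $\{z:c(z)=\frac12\|z\|^2\}$, and $\varphi_J\le\frac12\|\cdot\|^2$. The normal cone $N_V$ of a closed linear subspace $V\subseteq X$ has the graph $V\times V^\perp$, on which the pairing vanishes identically.

For maximal monotone $S$ and $T$ we consider the \textit{solvability set}
$$\Delta(S,T)=\{(p,p^*)\in Z: p^*\in R(S(p+\cdot)+T(\cdot))\}=G(S)-\widehat{G(T)}.$$
In particular $\Delta(S,N_V)=G(S)+V\times V^\perp$, and for every $w\in Z$
\begin{equation}\label{supp}
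\sup\{w\cdot z:z\in\Delta(S,T)\}=\sigma_S(w)+\sigma_T(\hat w).
\end{equation}
In the following known result the second inclusion is immediate. The first one is contained, up to a translation, in \cite[Lemma 1]{Z}; see also \cite[Section 30]{SS} and \cite[Remark 5]{BG}.\\

\textbf{Proposition 1.} {\it For maximal monotone operators $S$ and $T$ on $X$ one has}
$$\inte\big(\dom\varphi_S-\widehat{\dom\varphi_T}\big)\subseteq\Delta(S,T)\subseteq\dom\varphi_S-\widehat{\dom\varphi_T}.$$

Finally we recall the condition of \cite{BG}. A \textit{representative function} of $S$ is a convex lower semicontinuous function $f_S\ge c$ that equals $c$ on $G(S)$; an example is $\varphi_S$. Put $\hat f_T(z)=f_T(\hat z)$ and let $\square$ denote infimal convolution. Given $p\in X$, the condition reads
\begin{center}
$(RC)$ \begin{tabular}{|l}
for each $p^*\in X^*$ there are representative functions $f_S$, $f_T$ such that\\
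$(p,p^*)\in\dom f_S-\dom\hat f_T$ and $f_S^*\square\big(\hat f_T^*+\langle(p^*,p),(\cdot,\cdot)\rangle\big)$ is lower\\
semicontinuous at the points of $X^*\times\{p\}$ and exact at $(p^*,p)$.
\end{tabular}
\end{center}

\textit{Remark 1.} By \cite[Theorem 5]{BG}, $(RC)$ implies that $S(p+\cdot)+T(\cdot)$ is surjective. In the other direction, $\Delta(S,T)=Z$ implies $(RC)$ for every $p$. Indeed, then $\dom f_S-\dom\hat f_T=Z$ for all representative functions. By the Attouch--Br\'ezis theorem \cite{AB}, the infimal convolution above is everywhere exact and equals the conjugate of $f_S+\hat f_T(\cdot-p,\cdot-p^*)$, so it is lower semicontinuous.

\section{Characterizations of universal operators}

From now on $S$ is a maximal monotone operator on $X$. In Lemmas 2--6 we assume $0\in G(S)$, so that $c\ge0$ on $G(S)$, and for $r>0$ we put
$$\sigma_S^r(w)=\sup\{w\cdot s:s\in G(S)\cap rB\}.$$
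This function is nonnegative, sublinear and $r$-Lipschitz. The first lemma bounds it from below.\\

\textbf{Lemma 2.} {\it For all $u\in Z$ and $r>0$ one has $r\,c(u)\le4\|u\|\,\sigma_S^r(u)$. Consequently,}
\begin{equation}\label{neg}
\sigma_S(u)<+\infty\ \Longrightarrow\ c(u)\le0 .
\end{equation}

\textbf{Proof.} Let $u\neq0$. Proposition 1 gives $\Delta(S,J)=Z$, so there is $s\in G(S)$ with $c(u-s)=-d^2/2$, where $d=\|u-s\|$. Hence
$$c(u)+\tfrac12d^2\le c(u)+c(s)+\tfrac12d^2=u\cdot s=u\cdot(s-u)+2c(u)\le\|u\|d+2c(u).$$
It follows that $u\cdot s\ge c(u)$ and $d^2\le2\|u\|d+\|u\|^2$. Thus $d\le3\|u\|$ and $\|s\|\le4\|u\|$, which proves the inequality when $r=4\|u\|$. Both of its sides are positively homogeneous of degree two in $u$, so it holds in general. Letting $r\to+\infty$ gives \eqref{neg}.\hfill$\Box$\\

Finiteness of $\sigma_S(u)$ is unaffected by translations of the graph. Therefore \eqref{neg} is valid for every maximal monotone operator.\\

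\textbf{Lemma 3.} {\it If $\varphi_S(z)=+\infty$, then there are $w\in B$ and unit vectors $w_n\rightharpoonup w$ such that $c(w_n)\to0$ and}
$$\limsup_{n\to\infty}\sigma_S^r(w_n)\le w\cdot z\quad\forall r>0,\qquad\qquad 0\le\sigma_S(w)\le w\cdot z .$$

\textbf{Proof.} Choose $s_n\in G(S)$ with $z\cdot s_n-c(s_n)\ge n$. Then $0\le c(s_n)\le z\cdot s_n$ and $\|s_n\|\to+\infty$. After passing to a subsequence, $w_n=s_n/\|s_n\|$ converges weakly to some $w\in B$, and $0\le c(w_n)\le\|z\|/\|s_n\|\to0$. For $s\in G(S)\cap rB$, monotonicity gives
$$s\cdot s_n\le c(s)+c(s_n)\le \tfrac12r^2+z\cdot s_n .$$
Dividing by $\|s_n\|$ and letting $n\to\infty$ yields both upper estimates, while $\sigma_S(w)\ge0$ because $0\in G(S)$.\hfill$\Box$\\

Call a sequence $(w_n)$ in $Z$ \textit{singular} for $S$ if
$$w_n\rightharpoonup0,\qquad\|w_n\|\to1,\qquad c(w_n)\to0,\qquad\sigma_S^r(w_n)\to0\quad\forall r>0 .$$
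A singular sequence stays singular when one passes to a subsequence or adds a sequence tending to $0$ in norm. The next lemma is the central step.\\

\textbf{Lemma 4.} {\it If $\inte\dom\varphi_S=\emptyset$, then $S$ has a singular sequence or there is $w\in\Is$ with $w\cdot s=0$ for all $s\in G(S)$.}\\

\textbf{Proof.} Consider the decreasing sequence of sets
$$W_k=\{w\in Z:\ \|w\|=1,\ |c(w)|\le1/k,\ \sigma_S^k(w)\le1/k\},\qquad k\ge1 .$$
Let $K_k$ be the weak closure of $W_k$ and $K=\bigcap_kK_k$. The set $K$ is weakly compact, and
\begin{equation}\label{Kneg}
w\cdot s\le0\qquad\forall w\in K\ \ \forall s\in G(S).
\end{equation}

We claim that for every $v\in Z$ there is $w\in K$ with $w\cdot v\ge0$. For $k\ge1$ take $\varepsilon_k>0$ with $\varepsilon_k(\|v\|+1)<1/k$. The complement of $\dom\varphi_S$ is dense, so it contains a point $z_k$ with $\|z_k-\varepsilon_kv\|\le\varepsilon_k/k$. Since $\|z_k\|<1/k$, the sequence that Lemma 3 attaches to $z_k$ is eventually in $W_k$. Its weak limit $w^{(k)}$ lies in $K_k$ and satisfies $w^{(k)}\cdot z_k\ge0$, whence $w^{(k)}\cdot v\ge-1/k$. Any weak cluster point of $(w^{(k)})$ proves the claim.

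Apply the claim to $v=s_1+\dots+s_m$, where $s_1,\dots,s_m\in G(S)$. By \eqref{Kneg}, the resulting $w\in K$ satisfies $w\cdot s_i=0$ for each $i$. By weak compactness, some $w\in K$ then vanishes on the whole of $G(S)$.

In a reflexive space, each point of the weak closure of a bounded set is the weak limit of a sequence from that set. So for each $k$ there is a sequence in $W_k$ converging weakly to $w$. All these sequences lie in one separable closed subspace, whose unit ball is weakly metrizable. We can therefore select $w_k\in W_k$ with $w_k\rightharpoonup w$. If $w=0$, this sequence is singular.

Let $w\neq0$. By \eqref{neg}, $c(w)\le0$. The vectors $u_k=w_k-w$ satisfy $\|u_k\|\le2$ and $\sigma_S^1(u_k)=\sigma_S^1(w_k)\le1/k$, so Lemma 2 gives $c(u_k)\le8/k$. But
$$c(u_k)=c(w_k)-w_k\cdot w+c(w)\longrightarrow-c(w).$$
Hence $c(w)\ge0$, and $w\in\Is$.\hfill$\Box$\\

Next we turn a singular sequence into a subspace. The procedure is modelled on the familiar one for the essential numerical range of a Hilbert space operator (cf. \cite{FSW}).\\

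\textbf{Lemma 5.} {\it Let $(w_k)$ be a singular sequence and let $E\subseteq X$ and $F\subseteq X^*$ be finite dimensional subspaces. Then there are $v_k\in F^\perp\times E^\perp$ with $c(v_k)=0$ and $\|v_k-w_k\|\to0$.}\\

\textbf{Proof.} The closed subspace $F^\perp\times E^\perp$ has finite codimension and $w_k\rightharpoonup0$, so the distance from $w_k$ to it tends to $0$. Thus we may assume $w_k=(x_k,x_k^*)\in F^\perp\times E^\perp$.

Let $\gamma=\liminf_k\dist(w_k,E\times F)$. Along a subsequence there are $d_k\in E\times F$ with $\|w_k-d_k\|\to\gamma$ and $d_k\to d$. Weak lower semicontinuity of the norm gives $\|d\|\le\gamma$, so $1\le\gamma+\|d\|\le2\gamma$. Hence for every large $k$ one has $\dist(x_k,E)>1/3$ or $\dist(x_k^*,F)>1/3$.

In the first case the Hahn--Banach theorem gives $e_k^*\in E^\perp$ with $\langle e_k^*,x_k\rangle=1$ and $\|e_k^*\|\le3$, and we put $v_k=(x_k,x_k^*-c(w_k)e_k^*)$. In the second case there is $e_k\in F^\perp$ with $\langle x_k^*,e_k\rangle=1$ and $\|e_k\|\le3$, and we put $v_k=(x_k-c(w_k)e_k,x_k^*)$. Then $c(v_k)=0$ and $\|v_k-w_k\|\le3|c(w_k)|\to0$. For the finitely many remaining $k$ take $v_k=0$.\hfill$\Box$\\

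\textbf{Lemma 6.} {\it Let $(w_k)$ be a singular sequence for $S$.
\begin{enumerate}
\item[(i)] If $L\subseteq Z$ and $w_k\cdot l=0$ for all $k$ and all $l\in L$, then $G(S)+L$ is meager in $Z$.
\item[(ii)] There is a closed linear subspace $V\subseteq X$ for which $\Delta(S,N_V)$ is meager in $Z$.
\end{enumerate}}

\textbf{Proof.} $(i)$ If the closure of $(G(S)\cap rB)+L$ contains a ball $z+\delta B$ with $\delta>0$, then $w_k\cdot z+\delta\|w_k\|\le\sigma_S^r(w_k)$ for all $k$. In the limit this gives $\delta\le0$. So these sets are nowhere dense, and their union over $r=1,2,\dots$ is $G(S)+L$.

$(ii)$ We choose inductively $k_1<k_2<\dots$ and $v_n=(y_n,y_n^*)$ such that $\|v_n-w_{k_n}\|\le1/n$ and $\langle y_i^*,y_j\rangle=0$ for all $i,j\le n$. The $n$th step is provided by Lemma 5 with $E=\lin\{y_i:i<n\}$ and $F=\lin\{y_i^*:i<n\}$. Let $V$ be the closed linear span of the $y_n$. Then $(v_n)$ is a singular sequence in $V\times V^\perp$, and $(i)$ applies to it with $L=V\times V^\perp$.\hfill$\Box$\\

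We now drop the assumption $0\in G(S)$ and prove the dichotomy.\\

\textbf{Theorem 7.} {\it The following statements are equivalent:
\begin{enumerate}
\item[(i)] $\inte\Delta(S,T)\neq\emptyset$ for every maximal monotone operator $T$;
\item[(ii)] $\Delta(S,N_V)$ is nonmeager in $Z$ for every closed linear subspace $V\subseteq X$;
\item[(iii)] $\varphi_S$ has a point of continuity.
\end{enumerate}
When they hold, one has for every maximal monotone operator $T$}
\begin{equation}\label{formula}
\inte\Delta(S,T)=\{z\in Z:\ w\cdot z<\sigma_S(w)+\sigma_T(\hat w)\ \ \forall w\in\Is\}.
\end{equation}

\textbf{Proof.} ``$(i)\Rightarrow(ii)$'' This is Baire's theorem.

``$(ii)\Rightarrow(iii)$'' Both statements are invariant under translations of $G(S)$, so let $0\in G(S)$. By Lemma 6$(ii)$, $S$ has no singular sequence. If $(iii)$ fails, Lemma 4 gives $w=(y,y^*)\in\Is$ vanishing on $G(S)$. For $V=\R y$ we have $w\in V\times V^\perp$, so $w$ vanishes on $\Delta(S,N_V)$. This set is then contained in a closed hyperplane, contrary to $(ii)$.

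``$(iii)\Rightarrow(i)$'' The convex set $C=\dom\varphi_S-\widehat{\dom\varphi_T}$ has interior points, and $\inte\Delta(S,T)=\inte C$ by Proposition 1.

It remains to derive \eqref{formula}. The inclusion ``$\subseteq$'' follows from \eqref{supp}. If $z\notin\inte C$, there is $w\neq0$ with $w\cdot z'\le w\cdot z$ for all $z'\in C$. By \eqref{supp}, $\sigma_S(w)+\sigma_T(\hat w)\le w\cdot z$, and both summands are finite. Applying \eqref{neg} to $S$ and to $T$ gives $c(w)\le0$ and $-c(w)=c(\hat w)\le0$. Thus $w\in\Is$, and $z$ does not belong to the right-hand side of \eqref{formula}.\hfill$\Box$\\

The characterization of universal operators follows.\\

\textbf{Theorem 8.} {\it The following statements are equivalent:
\begin{enumerate}
\item[(i)] $(RC)$ holds for every maximal monotone operator $T$ and every $p\in X$;
\item[(ii)] $S$ is universal;
\item[(iii)] $S+N_U$ is surjective for every nonempty closed affine subspace $U\subseteq X$;
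\item[(iv)] $\varphi_S$ has a point of continuity, $D(S)=X$ and \eqref{line} holds;
\item[(v)] $\varphi_S$ has a point of continuity and $\sigma_S(w)=+\infty$ for all $w\in\Is$.
\end{enumerate}}

\textbf{Proof.} Remark 1 with $p=0$ gives ``$(i)\Rightarrow(ii)$'', and ``$(ii)\Rightarrow(iii)$'' is clear.

``$(iii)\Rightarrow(iv)$'' The operators $S+N_{p+V}$ and $S(p+\cdot)+N_V(\cdot)$ have the same range. Hence $\Delta(S,N_V)=Z$ for every closed linear subspace $V$, and Theorem 7 provides a point of continuity. Singletons $U$ give $D(S)=X$. Taking $U=\R y$, we find for every $p^*\in X^*$ some $t\in\R$ and $x^*\in S(ty)$ with $\langle x^*,y\rangle=\langle p^*,y\rangle$. This proves \eqref{line}.

``$(iv)\Rightarrow(v)$'' Let $w=(y,y^*)\in\Is$. If $y=0$, then $y^*\ne0$ and $\sigma_S(w)=\sup_{x\in X}\langle y^*,x\rangle=+\infty$. If $y\neq0$, then $w\cdot(ty,x^*)=\langle x^*,y\rangle$, and \eqref{line} gives $\sigma_S(w)=+\infty$.

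``$(v)\Rightarrow(i)$'' By \eqref{formula}, $\Delta(S,T)=Z$ for every $T$. Now use Remark 1.\hfill$\Box$\\

\textit{Remark 2.} None of the three requirements in $(iv)$ can be omitted. An injective positive compact self-adjoint operator on $\ell^2$ violates only the first, the normal cone of $[-1,1]\subseteq\R$ only the second, and the exponential function on $\R$ only the third.\\

We turn to the necessity of the hypothesis $\dom\varphi_S=Z$ of \cite{ML}. In finite dimensions the interior of $\dom\varphi_S$ is determined by isotropic functionals. The description is analogous to that of domains of dependence in Minkowski space by null half-spaces (cf. \cite{Bo}).\\

\textbf{Proposition 9.} {\it If $X$ is finite dimensional, then}
$$\inte\dom\varphi_S=\{z\in Z:\ w\cdot z<\sigma_S(w)\ \ \forall w\in\Is\}.$$

\textbf{Proof.} Denote the right-hand side by $\Omega$. After a translation, $0\in G(S)$. Let $z\in\inte\dom\varphi_S$, $w=(y,y^*)\in\Is$ and $T=N_{\R y}$. Then $0\in\dom\varphi_T$ and $\sigma_T(\hat w)=0$. Proposition 1 gives $z\in\inte\Delta(S,T)$, and so $w\cdot z<\sigma_S(w)$ by \eqref{supp}. Thus $z\in\Omega$.

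If $z\notin\dom\varphi_S$, the sequence in Lemma 3 converges in norm. Its limit $w$ belongs to $\Is$ and satisfies $\sigma_S(w)\le w\cdot z$. Hence $\Omega\subseteq\dom\varphi_S$. Finally, $\Omega$ is open: for $z\in\Omega$ the lower semicontinuous function $w\mapsto\sigma_S(w)-w\cdot z$ has a positive lower bound on the compact set $\{w\in\Is:\|w\|=1\}$.\hfill$\Box$\\

\textbf{Theorem 10.} {\it
\begin{enumerate}
\item[(i)] If $X$ is finite dimensional, then $S$ is universal if and only if $\varphi_S$ is real-valued, and this happens if and only if $D(S)=X$ and \eqref{line} holds.
\item[(ii)] If $X$ is infinite dimensional, then there is a universal operator on $X$ whose Fitzpatrick function is not real-valued.
\end{enumerate}}

\textbf{Proof.} $(i)$ If $\varphi_S$ is real-valued, then $S$ is universal by Proposition 1. If $S$ is universal, then $D(S)=X$ and \eqref{line} hold by Theorem 8. These two properties give $\sigma_S=+\infty$ on $\Is$, as in the proof of that theorem, and then $\dom\varphi_S=Z$ by Proposition 9.

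$(ii)$ The assertion does not depend on the choice of an equivalent norm, so write $X=\R\times Y$. The space $Y$ is reflexive and infinite dimensional, hence it contains unit vectors $e_n\rightharpoonup0$. We use a standard type of finite convex function that is unbounded on a ball (cf. \cite{BFV}), namely
$$h(y^*)=\tfrac12\|y^*\|^2+\sup_{n\ge1}\,n\big(\langle y^*,e_n\rangle-1\big)_+,\qquad y^*\in Y^*.$$
It is real-valued because at each $y^*$ only finitely many terms are nonzero. Its conjugate $g=h^*$ satisfies $0\le g\le\frac12\|\cdot\|^2$ on $Y$ and $g(ne_n)\le n$ for all $n$. With $J$ now the duality map of $Y$, define
$$S(t,y)=\{t-2\|y\|\}\times\big(Jy+\partial g(y)\big),\qquad(t,y)\in\R\times Y .$$
Then $D(S)=X$. For $j_i\in Jy_i$ one has $\langle j_1-j_2,y_1-y_2\rangle\ge(\|y_1\|-\|y_2\|)^2$. Therefore points $s_1,s_2\in G(S)$ lying over $(t_1,y_1)$ and $(t_2,y_2)$ satisfy
$$c(s_1-s_2)\ge\big((t_1-t_2)-(\|y_1\|-\|y_2\|)\big)^2\ge0,$$
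and $S$ is monotone. Suppose that $z=((\alpha,u),(\alpha^*,u^*))$ is monotonically related to $G(S)$. Testing with $y=u$ and all $t$ gives $\alpha^*=\alpha-2\|u\|$. Testing with $t=\alpha$ and all $y$ gives $u^*\in Ju+\partial g(u)$, because $J+\partial g=\partial(\frac12\|\cdot\|^2+g)$ is maximal monotone. So $S$ is maximal monotone.

Now let $z=((\alpha,u),(\alpha^*,u^*))$ be arbitrary and let $s=((t,y),(t-2\|y\|,j+b))$ with $j\in Jy$ and $b\in\partial g(y)$. Writing $d=t-\|y\|$, we have $c(s)=d^2+\langle b,y\rangle$ and
\begin{equation}\label{ex}
z\cdot s-c(s)=\big[(\alpha+\alpha^*)d-d^2\big]+\big[(\alpha^*-\alpha)\|y\|+\langle j,u\rangle\big]+\big[\langle u^*,y\rangle+\langle b,u-y\rangle\big].
\end{equation}
The first bracket is at most $(\alpha+\alpha^*)^2/4$ and the third at most $g(u)+h(u^*)$. The second is nonpositive if $\alpha^*-\alpha+\|u\|\le0$. Hence $\dom\varphi_S$ has interior points.

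To check \eqref{line}, let $(t,y)\neq0$, $\lambda>0$ and $x^*\in S(\lambda t,\lambda y)$. For some $b\in\partial g(\lambda y)$ and all $y^*\in Y^*$,
$$\langle x^*,(t,y)\rangle=\lambda(t-\|y\|)^2+\langle b,y\rangle,\qquad\langle b,y\rangle\ge\frac{g(\lambda y)}{\lambda}\ge\langle y^*,y\rangle-\frac{h(y^*)}{\lambda}.$$
As $\lambda\to+\infty$, the term $\langle b,y\rangle$ tends to $+\infty$ if $y\neq0$, and the term $\lambda(t-\|y\|)^2$ does so if $y=0$. By Theorem 8, $S$ is universal.

Finally take $z=((0,0),(3,0))$, $y=\frac n2e_n$ and $t=\frac n2$ in \eqref{ex}. Since $\langle b,y\rangle\le g(2y)-g(y)\le n$, we get $\varphi_S(z)\ge\frac32n-n$ for all $n$. So $\varphi_S(z)=+\infty$.\hfill$\Box$\\

\textit{Remark 3.} The Fitzpatrick function is the smallest representative function, so the operator in $(ii)$ has no real-valued one. Thus the automatic validity of $(RC)$ is not confined to the situation of \cite[Remark 4]{BG}. By \cite[Lemma 2.2]{BWY}, this operator is not $3^*$-monotone either. The next example shows that in a Hilbert space the same can happen for a very regular map.\\

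\textit{Example 1.} Let $X=\R\times\ell^2$, let $(e_n)$ be the unit vector basis of $\ell^2$, and put
$$a_n=\frac n{n+1},\qquad\rho(y)=\max_{n\ge1}a_n|y_n|,\qquad S(t,y)=(t-2\rho(y),y).$$
The map $S$ is a positively homogeneous bi-Lipschitz bijection of $X$. It is strictly monotone, because $|\rho(y)-\rho(y')|<\|y-y'\|$ for $y\neq y'$. Hence it is maximal monotone and satisfies \eqref{line}. For $z=((\alpha,u),(\alpha^*,u^*))$ write $\delta=\alpha-\alpha^*$ and $v=u+u^*$. Maximizing over $t$ gives
$$\varphi_S(z)=\tfrac14(\alpha+\alpha^*)^2+\sup_{y\in\ell^2}\big[\rho(y)^2-\|y\|^2-\delta\rho(y)+\langle v,y\rangle\big].$$
If $\rho(y)=a_n|y_n|$, the bracket is at most
$$\tfrac14\|v\|^2+\frac{(|v_n|-\delta a_n)_+^2}{4(1-a_n^2)} .$$
For $\delta>0$ the last term vanishes for all large $n$, so $\varphi_S(z)$ is finite. For $\delta<0$, the supremum of the bracket over $\R e_n$ is at least $\delta^2a_n^2/(4(1-a_n^2))$, so $\varphi_S(z)=+\infty$. Therefore $\inte\dom\varphi_S$ is the half-space $\{\alpha^*<\alpha\}$, and $S$ is universal by Theorem 8.

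Here solvability comes without a bound on the solutions that is uniform over the operators $T$ with $0\in T0$, such as the bound $\|x\|\le\|p^*\|$ for $p^*\in Jx+Tx$. Indeed, for $p^*=(1,0)$ and $V_n=\R(a_n,e_n)$, the unique solution of $p^*\in Sx+N_{V_n}x$ is
$$x_n=\frac{a_n}{1-a_n^2}\,(a_n,e_n),$$
and $\|x_n\|\to+\infty$. As $\langle Sx_n,x_n\rangle=\langle p^*,x_n\rangle\le\|x_n\|$, the map $S$ is not coercive.

\section{Applications}

\subsection{When $S$ is odd or a subdifferential}

For two classes of operators the hypothesis of \cite{ML} is necessary in every reflexive space.\\

\textbf{Corollary 11.} {\it Suppose that $G(S)=-G(S)$, or that $S=\partial f$ for a proper convex lower semicontinuous function $f$. Then $S$ is universal if and only if $\varphi_S$ is real-valued.}\\

\textbf{Proof.} Only the necessity has to be shown, so let $S$ be universal. If $S=\partial f$, then $D(S)=X$ and $R(S)=X^*$ force $f$ and $f^*$ to be real-valued, and $\varphi_S(x,x^*)\le f(x)+f^*(x^*)$.

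Let $G(S)=-G(S)$. Then $c\ge0$ on $G(S)$, so $0\in G(S)$ by maximality. Assume $\varphi_S(z)=+\infty$ and take $w_n\rightharpoonup w$ from Lemma 3. We have $\sigma_S(-w)=\sigma_S(w)\le w\cdot z$, and Lemma 2 gives
$$r\,c(w_n-w)\le8\big(\sigma_S^r(w_n)+\sigma_S(-w)\big).$$
Letting $n\to\infty$ yields $-r\,c(w)\le16\,w\cdot z$ for all $r>0$. Together with \eqref{neg} this shows $c(w)=0$, and then $w=0$ by Theorem 8$(v)$. So $(w_n)$ is singular. By Lemma 6$(ii)$ some $\Delta(S,N_V)$ is meager, which contradicts Theorems 7 and 8.\hfill$\Box$\\

\textit{Remark 4.} Let $S$ be bounded, linear and monotone. If $\varphi_S$ is real-valued, then $\varphi_S(0,\cdot)$ is bounded near $0$, so $\delta\|x\|-\langle Sx,x\rangle$ is bounded above for some $\delta>0$. By homogeneity, $\langle Sx,x\rangle\ge\gamma\|x\|^2$ for some $\gamma>0$. Hence in the linear case Theorem 8 and Corollary 11 amount to a converse of the Lax--Milgram lemma: solvability on all closed subspaces forces coercivity. A closely related linear result is that of Arendt, Chalendar and Eymard \cite{ACE}, who show that for a well-posed problem in a Hilbert space all Galerkin approximations converge exactly when the form is essentially coercive. Example 1 shows that coercivity is no longer forced when linearity is relaxed to positive homogeneity.

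\subsection{When $X$ is a Hilbert space}

Let $X$ be a Hilbert space, identified with its dual. The test operators can now be taken single-valued and continuous.\\

\textbf{Corollary 12.} {\it $S$ is universal if and only if $D(S)=X$ and $S+A$ is surjective for every bounded linear operator $A$ with $A^*=-A$.}\\

\textbf{Proof.} The necessity is clear from Theorem 8. For the converse note that $(p,p^*)\in\Delta(S,A)$ if and only if $p^*+Ap\in R(S+A)$. Hence
\begin{equation}\label{skew}
G(S)+G(A)=\Delta(S,-A)=Z
\end{equation}
for every bounded skew-adjoint $A$. This property and $D(S)=X$ survive translations, so let $0\in G(S)$. The pairing of $Z$ vanishes identically on each such $G(A)$. For $w=(y,y^*)\in\Is$ with $y\neq0$, the skew-adjoint operator
$$A_wx=\|y\|^{-2}\big(\langle y,x\rangle y^*-\langle y^*,x\rangle y\big)$$
has norm $\|y^*\|/\|y\|$ and its graph contains $w$. So \eqref{skew} gives $\sigma_S(w)=+\infty$. For $y=0$ the same follows from $D(S)=X$. By Lemma 4 and Theorem 8$(v)$, it remains to show that $S$ has no singular sequence.

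Suppose it has one. Repeat the induction in the proof of Lemma 6$(ii)$ with $E=F=\lin\{y_i,y_i^*:i<n\}$. This gives a singular sequence $v_n=(y_n,y_n^*)$ in which $y_1,y_1^*,y_2,y_2^*,\dots$ are pairwise orthogonal. Being monotone and everywhere defined, $S$ is bounded near $0$. Thus there are $\delta,r>0$ with
$$\sigma_S^r(v_n)\ge\delta\|y_n^*\|-r\|y_n\|\qquad\forall n .$$
Since $\sigma_S^r(v_n)\to0$ and $\|v_n\|\to1$, after discarding finitely many terms we have $\inf_n\|y_n\|>0$. The orthogonal sum $A=\sum_nA_{v_n}$ is then bounded and skew-adjoint, and $G(A)$ contains every $v_n$. By Lemma 6$(i)$, $G(S)+G(A)$ is meager, contrary to \eqref{skew}.\hfill$\Box$\\

Our last statement is the fixed point form of Theorem 8. Here $P_V$ is the orthogonal projection onto $V$.\\

\textbf{Corollary 13.} {\it For a nonexpansive map $F:X\to X$ the following statements are equivalent:
\begin{enumerate}
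\item[(i)] $Q\circ F$ has a fixed point for every nonexpansive map $Q:X\to X$;
\item[(ii)] $Q\circ F$ has a fixed point for every isometry of the form $Qx=a+2P_Vx-x$, where $a\in X$ and $V\subseteq X$ is a closed linear subspace.
\end{enumerate}}

\textbf{Proof.} By Minty's theorem \cite{Mi}, the formula
$$G(T_Q)=\big\{\tfrac12(v+Qv,\,v-Qv):v\in X\big\}$$
defines a bijection $Q\mapsto T_Q$ from the nonexpansive self-maps of $X$ onto the maximal monotone operators. Put $S=T_F$. Then $0\in R(S+T_Q)$ if and only if there are $u,v\in X$ with $u+Fu=v+Qv$ and $u-Fu=Qv-v$. These equations say that $v=Fu$ and $u=Qv$, so they are solvable exactly when $Q\circ F$ has a fixed point.

The operator $N_{p+V}-p^*$ equals $T_Q$ for $Qx=p+p^*+(2P_V-I)(x-p+p^*)$. Hence $(ii)$ implies that $S+N_U$ is surjective for every closed affine subspace $U$. By Theorem 8, $S$ is universal, which gives $(i)$. The reverse implication is trivial.\hfill$\Box$

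\end{document}
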